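\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\let\origendproof=\endproof
\def\endproof{\qed\origendproof}
\newcommand{\mc}{\mathcal}
\newcommand{\D}{\mathbb D}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Adv}{\mc L^{\mathrm{adv}}_k}
\newcommand{\Nom}{\mc L^{\mathrm{nom}}_A}
\DeclareMathOperator{\QC}{QC}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Aut}{Aut}

\begin{document}
\title{Quadratic Query Bounds for Advice Automata and for Nominal Automata over Oligomorphic Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Quadratic Query Bounds for Advice and Nominal Automata}
\institute{}
\maketitle

\begin{abstract}
Zhou showed that nominal DFAs with $n$ orbits and dimension $k$ over the equality symmetry can be learned with $n^{O(k)}/k^k$ equivalence and membership queries, and asked about other symmetries. We treat every oligomorphic symmetry with least supports. For a fixed alphabet and fixed $k$, we show that $O(n^2)$ queries suffice with hypotheses of dimension $k$ and $O(n)$ orbits, and that this is optimal. If hypotheses may have only $n$ orbits, there is a dichotomy: the complexity is quadratic when the atoms lack the strict order property, and $n^{\Theta(k)}$ when they have it. For the total order symmetry it lies between $\Omega(n^{k-1})$ and $O(n^{k+2})$. For advice DFAs with $n$ states, $k$ letters and input length at most $m$, we replace Zhou's bound $O(n^3mk\log n)$ by the optimal $O(n^2mk)$, with hypotheses of $n$ states instead of $2n$.

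\keywords{Advice automata \and Nominal automata \and Query learning \and Strict order property}
\end{abstract}

\section{Introduction}

In Angluin's model of learning \cite{angluin}, a learner identifies an unknown language by testing individual words and by proposing automata, to which a teacher replies with counterexamples. Most query bounds in this model come from variants of her $L^*$ algorithm and depend on the length of the counterexamples. Chase and Freitag \cite{cf} avoid this dependence by bounding the number of queries by the product of the Littlestone dimension and the consistency dimension. Zhou \cite{zhou} applied their bound to two extensions of DFAs, and we improve both of the resulting theorems.

The first extension is the advice DFA \cite{kruckman}, whose transition function may change from one input position to the next. The second, which is our main subject, is the nominal DFA \cite{bkl}. Its alphabet is built from an infinite set $\D$ of atoms, and it must respect a group of permutations of $\D$, called a symmetry. The symmetry determines which tests the automaton can make: equality of atoms, comparison in a linear order, adjacency in a graph, and so on.

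Zhou's theorem concerns the equality symmetry, and \cite[Section 5]{zhou} proposes extending it to others, in particular the total order. We find that the exponent $O(k)$ in that theorem can be replaced by $2$ for a very broad class of symmetries. The price is a constant factor in the size of the hypotheses, and we determine exactly when it has to be paid.

\subsubsection{Organization of Paper and Summary of Results}

Write $\QC(\mc C,\mc H)$ for the number of equivalence and membership queries needed to learn $\mc C$ with hypotheses from $\mc H$. Section~\ref{sec:prelim} gives general tools for bounding it.

Section~\ref{sec:advice} concerns the class $\Adv(n,m)$ of languages of $n$-state advice DFAs over $k$ letters, restricted to words of length at most $m$. Zhou's bound is $\QC(\Adv(n,m),\Adv(2n,m))=O(n^3mk\log n)$.

\begin{theorem}\label{thm:advice}
For all $n,m,k\ge1$, we have $\QC(\Adv(n,m),\Adv(n,m))\le 11n^2mk$. If $k\ge2$, $n\ge5$, $m\ge4\lceil\log_k n\rceil$ and $n\le W\le\max(2n,nmk/200)$, then, with absolute constants,
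\[\QC(\Adv(n,m),\Adv(W,m))=\Theta(n^2mk).\]
\end{theorem}

Section~\ref{sec:nominal} concerns the class $\Nom(n,k)$ of languages of nominal DFAs over $A$ with at most $n$ orbits and dimension at most $k$. For the equality symmetry, Zhou's bound is $\QC(\Nom(n,k),\Nom(n,k))\le n^{O(k)}/k^k$. In the next two theorems we fix an oligomorphic symmetry with least supports, an orbit-finite alphabet $A$, and $k\ge1$. Constants may depend on these data, but not on $n$.

\begin{theorem}\label{thm:main}
There is an integer $C\ge1$ such that
\[\QC(\Nom(n,k),\Nom(Cn,k))=O(n^2).\]
If $A\supseteq\D$, then this quantity is $\Omega(n^2)$ for every fixed $C\ge1$.
\end{theorem}

A symmetry has the \emph{strict order property} if some $\D^d$ carries an invariant strict partial order with an infinite chain. The ordered rationals have it, with $d=1$. The pure set and the random graph do not.

\begin{theorem}\label{thm:proper}
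\begin{enumerate}[(i)]
\item Without the strict order property, Theorem~\ref{thm:main} holds with $C=1$.
\item In all cases, $\QC(\Nom(n,k),\Nom(n,k))=O(n^{k+2})$.
\item Suppose that the strict order property is witnessed on $\D^d$, that $A\supseteq\D$, and that $r=\lfloor(k+1)/d\rfloor-2$ is positive. Then for some $\varepsilon>0$,
\[\QC\big(\Nom(n,k),\Nom(\lfloor(1+\varepsilon)n\rfloor,k)\big)=\Omega(n^r).\]
\end{enumerate}
\end{theorem}

Thus, for hypotheses with $n$ orbits over the alphabet $\D$, the exponent of $n$ is bounded independently of $k$ if and only if the strict order property fails. For the total order symmetry, $r=k-1$.

\subsubsection{Discussion \& Related Work}

Moerman et al.\ \cite{moerman} adapted $L^*$ to nominal DFAs, and Venhoek, Moerman and Rot \cite{venhoek} implemented learning over the total order symmetry. The bound in \cite{moerman} depends on the counterexample length and is at least factorial in $n$ (see \cite{zhou}). Fujinami's recent version \cite{fujinami} makes polynomially many equivalence queries, but its membership query bound is still factorial. Our bounds do not depend on the counterexamples. Like those in \cite{cf,zhou}, they say nothing about running time.

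The main difficulty in Theorem~\ref{thm:main} comes from the strict order property. An automaton can then insist on reading many distinct atoms, and the learner does not know which of them it has stored. Theorem~\ref{thm:proper}(iii) shows that searching for them is expensive. To avoid the search, we combine Simon's factorization forests \cite{simon} with Ehrenfeucht--Mostowski models \cite{em} to reduce an arbitrary symmetry to the ordered rationals. There a test suffix can be placed in a generic position, as in the usual construction of invariant types, and a single query evaluates it.

Advice DFAs on bounded inputs are close to ordered binary decision diagrams. Nakamura \cite{nakamura} learns a diagram with $s$ nodes and $m$ variables using $O(s^2+s\log m)$ queries. Applying discrimination trees \cite{kv} and binary search on counterexamples \cite{rs} level by level gives $O(n^2mk+nm\log m)$ for advice DFAs. Relative to that standard approach, Theorem~\ref{thm:advice} removes the logarithmic term and supplies a matching lower bound, even for much larger hypotheses. Lower bounds for ordinary automata are studied in \cite{kruger}.

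Our learner is the halving algorithm with certificates of Hellerstein et al.\ \cite{hprw} and Heged\H{u}s \cite{hegedus}; saving a logarithmic factor in its analysis is also an idea found in \cite{hegedus}. We let it assemble a certificate one state at a time, as $L^*$ assembles its table.

\section{Preliminaries}\label{sec:prelim}

\subsection{Query learning}

A \emph{concept} is a $\{0,1\}$-valued function on a set of instances, which we also view as a set. Let $\mc C\subseteq\mc H$ be classes of concepts, and let $L\in\mc C$ be an unknown target. A \emph{membership query} on $x$ returns $L(x)$. An \emph{equivalence query} on $H\in\mc H$ succeeds if $H=L$, and otherwise returns an instance on which they differ.

\begin{definition}[Query Complexity]
$\QC(\mc C,\mc H)$ is the least $q$ such that some deterministic learner makes a successful equivalence query within $q$ queries, for all targets and all choices of counterexamples.
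\end{definition}

Suppose that $\mc C$ is finite. For nonempty $V\subseteq\mc C$, the \emph{majority} $f_V$ accepts the instances accepted by more than half of $V$. For a set $B$ of instances, let $V[B]$ consist of the members of $V$ that agree with $f_V$ on $B$.

\begin{definition}[Progress Measure]
A \emph{progress measure} of height $P$ and cost $c$ for $(\mc C,\mc H)$ is a map $\Phi$ from nonempty subsets of $\mc C$ to $\{0,\dots,P\}$ such that:
\begin{itemize}
\item if $V'\subseteq V$, then $\Phi(V')\ge\Phi(V)$;
\item if $f_V\notin\mc H$, then there is $B$ with $|B|\le c$ such that $V[B]=\emptyset$ or $\Phi(V[B])>\Phi(V)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:progress}
If there is a progress measure of height $P$ and cost $c\ge2$, then
\[\QC(\mc C,\mc H)\le cP+3c\log_c|\mc C|+1.\]
\end{lemma}

\begin{proof}
The learner maintains the set $V$ of concepts consistent with all answers, and works in rounds.

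If at least $|V|/\sqrt c$ members of $V$ disagree with $f_V$ on some instance, the learner queries that instance. Either answer removes at least $|V|/\sqrt c$ members. There are at most $\sqrt c\ln|\mc C|\le c\log_c|\mc C|$ such rounds.

Otherwise, the learner submits $f_V$ if $f_V\in\mc H$, and queries the set $B$ from the definition if not. This costs at most $c$ queries. If it reveals a disagreement between $f_V$ and the target, then $|V|$ is divided by at least $\sqrt c$, which can happen at most $2\log_c|\mc C|$ times. If it does not, then either the learner has succeeded or $\Phi$ has increased, and $\Phi$ increases at most $P$ times.
\end{proof}

\subsection{Residuals and a lower bound}

The \emph{residual} of a language $L$ at a word $x$ is the function $L_x(z)=L(xz)$. When $L$ is defined on words of length at most $m$, the residual is defined for $|z|\le m-|x|$.

Both of our quadratic lower bounds use the next lemma. Let $E$ be a nonempty finite set partitioned into blocks of size $N$. A \emph{labelling} is a map $\pi:E\to\Z_{2N}$ that is injective on each block. An \emph{equation} is a condition $\pi(u)+j=\pi(v)+j'$, where $u,v\in E$ and $j,j'\in\Z_{2N}$.

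\begin{lemma}\label{lem:adversary}
Let $\emptyset\ne J\subseteq\Z_{2N}$. Suppose that we have a language $L_\pi\in\mc C$ for each labelling $\pi$, and words $x_{u,j},y_{u,j}$ for $(u,j)\in E\times J$, such that:
\begin{enumerate}[(a)]
\item for each word $w$, the value $L_\pi(w)$ is either independent of $\pi$ or the truth value of an equation depending only on $w$;
\item $L_\pi(x_{u,j}y_{v,j'})=1$ if and only if $\pi(u)+j=\pi(v)+j'$;
\item each $H\in\mc H$ has at most $|E||J|/2$ distinct residuals at the words $x_{u,j}$.
\end{enumerate}
Then $\QC(\mc C,\mc H)\ge N|E|/4$.
\end{lemma}

The proof, in Appendix~\ref{app:adversary}, uses an adversary of the kind familiar from learning a partition by pairwise comparisons (cf.\ \cite{reyzin}).

\section{Learning Advice DFAs}\label{sec:advice}

\subsection{Overview of advice DFAs}

Let $\Sigma=\{0,\dots,k-1\}$. An advice DFA reads a fixed infinite advice string alongside its input. As in \cite{zhou}, the advice alphabet is an arbitrary finite set, so we can use the following equivalent description.

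\begin{definition}[Advice DFA]
An \emph{advice DFA} consists of a finite state set $Q$, an initial state, a set of accepting states, and functions $\delta_1,\delta_2,\ldots:Q\times\Sigma\to Q$. It applies $\delta_i$ to the $i$th input letter.
\end{definition}

For $L\subseteq\Sigma^{\le m}$, let $a_i(L)$ and $r_i(L)$ count the distinct residuals at accepted and at rejected words of length $i$, respectively. The following is an exact form of the Myhill--Nerode theorem of \cite{kruckman}.

\begin{lemma}\label{lem:advice-mn}
$L\in\Adv(n,m)$ if and only if $\max_i a_i(L)+\max_i r_i(L)\le n$.
\end{lemma}

\begin{proof}
Words of equal length with distinct residuals must reach distinct states, which gives necessity. Conversely, take $\max_i a_i(L)$ accepting states and $\max_i r_i(L)$ rejecting states. For each length, assign the residuals injectively to states of the appropriate kind. For $|x|=i-1$, let $\delta_i$ send the state of $L_x$, on letter $a$, to the state of $L_{xa}$. Define the remaining transitions arbitrarily.
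\end{proof}

\subsection{Learning bounds for advice DFAs}

\begin{proposition}\label{prop:advice-upper}
The pair $(\Adv(n,m),\Adv(n,m))$ has a progress measure of height $nm+1$ and cost $2n$.
\end{proposition}

\begin{proof}
Let $\Phi(V)$ be the largest size of a set $S\subseteq\Sigma^{\le m}$ in which distinct words of equal length have distinct $L$-residuals for every $L\in V$. Such a set has at most $n$ words of each length, so $\Phi(V)\le nm+1$. Fix a largest $S$, put $S_i=S\cap\Sigma^i$, and suppose that $f=f_V\notin\Adv(n,m)$.

\textbf{Case 1:} some $x$ has $f_x\ne f_s$ for all $s\in S_{|x|}$. For each such $s$, choose $z_s$ with $f(xz_s)\ne f(sz_s)$, and put these two words in $B$. If $V[B]$ is nonempty, then $S\cup\{x\}$ shows that $\Phi(V[B])>\Phi(V)$.

\textbf{Case 2:} each $S_i$ represents all residuals of $f$ at length $i$. By Lemma~\ref{lem:advice-mn}, there are $i,j$ with $a_i(f)+r_j(f)>n$. Put $B=S_i\cup S_j$. Any $L\in V[B]$ would have $a_i(L)\ge a_i(f)$ and $r_j(L)\ge r_j(f)$, so $V[B]=\emptyset$.
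\end{proof}

\begin{proposition}\label{prop:advice-lower}
If $k\ge2$, $n\ge5$, $m\ge4\lceil\log_k n\rceil$ and $n\le W\le nmk/200$, then $\QC(\Adv(n,m),\Adv(W,m))=\Omega(n^2mk)$.
\end{proposition}

\begin{proof}
Put $N=\lfloor(n-2)/3\rfloor\ge n/7$ and $h=\lfloor m/4\rfloor\ge m/7$. Choose distinct codes $\langle i\rangle\in\Sigma^h$ for $i\in[N]$. A \emph{selector} is a word in $\Sigma^h$ with exactly one nonzero letter. Let $E$ consist of the pairs $(\sigma,i)$ with $\sigma$ a selector and $i\in[N]$, with one block for each selector. Then $|E|=(k-1)hN\ge nmk/98$. Define
\[L_\pi=\{\langle i\rangle\,\sigma\,\sigma'\,\langle i'\rangle \mid \pi(\sigma,i)=\pi(\sigma',i')\}.\]

At each length, $L_\pi$ has at most $3N$ nonempty residuals. Indeed, there are at most $N$ inside either code. Inside $\sigma$, a nonempty residual is determined by $i$ before the nonzero letter, and by the label $\pi(\sigma,i)$ after it. Inside $\sigma'$, it is determined by this label before the nonzero letter, and by the unique matching $i'$ after it. All accepted words have the same length and the same residual. Since $(3N+1)+1\le n$, Lemma~\ref{lem:advice-mn} gives $L_\pi\in\Adv(n,m)$.

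Apply Lemma~\ref{lem:adversary} with $J=\{0\}$, prefixes $\langle i\rangle\sigma$ and suffixes $\sigma\langle i\rangle$. Condition (c) holds because the prefixes have equal length and $W\le|E|/2$.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:advice}]
Counting accepting sets and transition functions gives $|\Adv(n,m)|\le2^n n^{nmk}\le(2n)^{nmk}$. By Lemma~\ref{lem:progress} and Proposition~\ref{prop:advice-upper}, the number of queries is at most $2n(nm+1)+6n^2mk+1\le11n^2mk$.

Proposition~\ref{prop:advice-lower} gives the lower bound unless $nmk/200<W\le2n$. In that case $mk<400$ and $n\le k^{m/4}$, so $n^2mk$ is bounded by an absolute constant and the lower bound is trivial.
\end{proof}

\section{Learning Nominal DFAs}\label{sec:nominal}

\subsection{Overview of nominal DFAs}

A \emph{symmetry} is a countably infinite structure $\D$ in a countable signature, together with the group $G=\Aut(\D)$. It is \emph{oligomorphic} if the number $\omega(j)$ of orbits of $G$ on $\D^j$ is finite for every $j$. In that case the Ryll-Nardzewski theorem \cite[Theorem 7.3.1]{hodges} says that all invariant subsets of $\D^j$ are definable without parameters, and that every countable model of the theory of $\D$ is isomorphic to $\D$.

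A finite set or tuple $u$ of atoms \emph{supports} an element $y$ of a $G$-set if its pointwise stabilizer $G_u$ fixes $y$. A $G$-set is \emph{nominal} if all its elements have finite supports. The symmetry has \emph{least supports} if every element $y$ of a nominal set has a finite support $\supp(y)$ contained in all the others. The equality and total order symmetries have least supports \cite[Section 9]{bkl}. We assume from now on that $G$ is oligomorphic and has least supports.

The \emph{dimension} of $y$ is $|\supp(y)|$, and the dimension of a nominal set is the supremum over its elements. We have $\supp(gy)=g\supp(y)$. A map is \emph{equivariant} if it commutes with $G$, and such a map does not enlarge supports.

\begin{lemma}\label{lem:orbits}
A product of two orbits of dimensions at most $k$ and $j$ has at most $\omega(k+j)$ orbits. In a nominal set with at most $n$ orbits and dimension at most $k$, a given tuple $v\in\D^j$ supports at most $n\,\omega(k+j)$ elements.
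\end{lemma}

\begin{proof}
If $u\in\D^k$ supports $y$, then $gu\mapsto gy$ is a well-defined equivariant surjection $Gu\to Gy$. So the product is an equivariant image of an invariant subset of $\D^{k+j}$. For the second claim, distinct elements $y$ supported by $v$ give pairs $(y,v)$ in distinct orbits.
\end{proof}

Fix a nominal alphabet $A$ with $\ell\ge1$ orbits and dimension at most $p$, where $p\ge1$. The notation $A\supseteq\D$ means that $\D$ is an invariant subset of $A$.

\begin{definition}[Nominal DFA]
A \emph{nominal DFA} over $A$ consists of an orbit-finite nominal set $Q$, an equivariant transition function $Q\times A\to Q$, an initial state fixed by $G$, and an invariant set of accepting states. Its number of orbits and its dimension are those of $Q$.
\end{definition}

The group acts on words letter by letter, and on languages by $(gF)(z)=F(g^{-1}z)$. If $L$ is equivariant, that is, fixed by $G$, then $gL_x=L_{gx}$, and hence $\supp(L_x)\subseteq\supp(x)$. Let $\nu(L)$ be the number of orbits of residuals of $L$. Call $L$ \emph{$k$-bounded} if it is equivariant and all its residuals have dimension at most $k$. The nominal Myhill--Nerode theorem \cite{bkl} takes the form
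\begin{equation}\label{eq:mn}
L\in\Nom(n,k)\iff L\text{ is $k$-bounded and }\nu(L)\le n.
\end{equation}
Indeed, the residuals form an automaton for $L$, which is an equivariant image of the reachable part of any other.

For the rest of the section, put $\mc C=\Nom(n,k)$ and $\rho=\omega(2k+p)$. The following count extends the one in \cite{zhou}, and is proved in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
$|\mc C|\le(2n\rho)^{3n\ell\rho}$.
\end{lemma}

\subsection{Reduction to the ordered rationals}

Let $K=\Aut(\Q,<)$. A \emph{$K$-support} of an element of a $K$-set is a finite set $Y\subseteq\Q$ such that $K_Y$ fixes that element. We will make $K$ act on $\D$ in such a way that finitely many $K$-orbits of atoms suffice to reach every orbit of states. Two classical results are needed.

\smallskip\noindent\emph{Factorization forests \cite{simon}.} Let $\varphi:\Lambda^+\to\mc M$ be a homomorphism into a finite semigroup. Put $W_0=\Lambda$. Let $W_{h+1}$ consist of the words in $W_h$, the products of two of them, and the products of any number of them that all have the same idempotent image under $\varphi$. Then $W_H=\Lambda^+$ for some $H$.

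\smallskip\noindent\emph{Ehrenfeucht--Mostowski models (\cite{em}; see \cite[Chapter 11]{hodges}).} Consider a structure with Skolem functions and an infinite linearly ordered sort. Some elementarily equivalent structure is generated by a strictly increasing indiscernible sequence $(t_s)_{s\in\Q}$ in that sort. For each $\kappa\in K$, the map $t_s\mapsto t_{\kappa(s)}$ extends uniquely to an automorphism of the new structure.

\begin{lemma}\label{lem:cover}
Let $U=\D^{k+p}$. There are a homomorphism $K\to G$, under which every atom has a $K$-support, and a union $U'\subseteq U$ of finitely many $K$-orbits, with the following property. For every sequence $u_0,\dots,u_t$ in $U$ with $t\ge1$, there is a sequence $u'_0,\dots,u'_t$ in $U'$ such that
\[(u'_{i-1},u'_i)\in G\cdot(u_{i-1},u_i)\qquad(1\le i\le t).\]
Without the strict order property, $U'$ can be chosen finite.
\end{lemma}

\begin{proof}
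Let $\mc M$ be the finite semigroup of $G$-invariant binary relations on $U$ under composition. Let $\Lambda\subseteq\mc M$ be the set of orbits on $U^2$, and let $\varphi:\Lambda^+\to\mc M$ be the product map. Choose:
\begin{enumerate}[(1)]
\item for each $O\in\Lambda$, a pair belonging to $O$;
\item for all $R,R'\in\mc M$, a function $\mu_{R,R'}:U^2\to U$ such that $u\mathrel R\mu_{R,R'}(u,v)\mathrel{R'}v$ whenever $(u,v)\in RR'$;
\item for each idempotent $R\in\mc M$, a function $\gamma_R:U^2\times\Q\to U$ such that
\[u\mathrel R\gamma_R(u,v,s)\mathrel R\gamma_R(u,v,s')\mathrel Rv\qquad\text{whenever }u\mathrel Rv\text{ and }s<s'.\]
\end{enumerate}
To obtain (3), place $u$ at $-\infty$ and $v$ at $+\infty$, enumerate $\Q$, and insert each new value between its two neighbours using $R\subseteq RR$. The other required relations follow from $RR\subseteq R$.

We first make these choices $K$-equivariant. Form the two-sorted structure consisting of $\D$ and $(\Q,<)$, with constants and functions for the coordinates of (1)--(3), and add Skolem functions. Pass to an Ehrenfeucht--Mostowski model. Its first sort is a countable model of the theory of $\D$, so we may identify it with $\D$. This gives a homomorphism $K\to G$. Each atom is the value of a term in finitely many $t_s$, and so has a $K$-support. The members of $\mc M$ are definable, so conditions (1)--(3) are first-order and still hold. Restrict the last argument of $\gamma_R$ to the elements $t_s$, and identify $t_s$ with $s$. Now the pairs in (1) are fixed by $K$, and the functions in (2) and (3) commute with $K$.

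Let $U_0$ consist of the components of the pairs in (1). Obtain $U_{j+1}$ by adding to $U_j$ all the sets $\mu_{R,R'}(U_j^2)$ and $\gamma_R(U_j^2\times\Q)$. By Lemma~\ref{lem:orbits} for the total order symmetry, each $U_j$ is a union of finitely many $K$-orbits.

A \emph{walk with pattern} $O_1\cdots O_t\in\Lambda^+$ is a sequence whose $i$th consecutive pair belongs to $O_i$. We claim that if $w\in W_h$, $u,v\in U_j$ and $(u,v)\in\varphi(w)$, then there is a walk with pattern $w$ from $u$ to $v$ inside $U_{j+h}$. We use induction on $h$, for all $j$ simultaneously; the case $h=0$ is immediate. For a product $w_1w_2$, use the intermediate point $\mu_{\varphi(w_1),\varphi(w_2)}(u,v)$. For a product of $b$ words with idempotent image $R$, use the points $\gamma_R(u,v,1),\dots,\gamma_R(u,v,b-1)$. These points lie in $U_{j+1}$, and the induction hypothesis applies to each factor.

Take $U'=U_H$. If the given sequence has pattern $w$, then $\varphi(w)$ contains the orbit of $(u_0,u_t)$, and therefore contains one of the pairs in (1). The claim with $j=0$ provides the required sequence.

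Finally, suppose that the strict order property fails. Each chain in (3) contains points $z\mathrel Rz'$ in the same $G$-orbit, say $z'=gz$. We must have $z'\mathrel Rz$, since otherwise $z,gz,g^2z,\ldots$ would be an infinite chain in the strict partial order $R\setminus R^{-1}$. Hence $z\mathrel Rz$, and we may choose $\gamma_R(u,v,\cdot)$ to be constantly $z$. With this choice, let $K$ act trivially on $\D$. Every $U_j$ is then finite.
\end{proof}

Fix this action of $K$. Let $\D_0$ be the set of atoms occurring in $U'$, and put
\[X_0=\{x\in A^*\mid\supp(x)\subseteq\D_0\}.\]
Both sets are $K$-invariant, and $\D_0$ has finitely many $K$-orbits. Unless $K$ is mentioned, orbits and supports still refer to $G$.

\begin{proposition}\label{prop:access}
If $f$ is $k$-bounded, then every orbit of residuals of $f$ contains some $f_x$ with $x\in X_0$.
\end{proposition}

\begin{proof}
The empty word is in $X_0$. Consider a word $a_1\cdots a_t$ with $t\ge1$, and put $q_i=f_{a_1\cdots a_i}$. Choose $u_i\in U$ supporting $q_i$ and, if $i<t$, also $a_{i+1}$. By Lemma~\ref{lem:cover}, there are $u'_i\in U'$ and $g_i\in G$ with $g_i(u_{i-1},u_i)=(u'_{i-1},u'_i)$. Since $g_i$ and $g_{i+1}$ agree on $u_i$, we have $g_iq_i=g_{i+1}q_i$. Also $g_1q_0=q_0$.

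Put $x=(g_1a_1)\cdots(g_ta_t)$. By induction, the residual after $i$ letters of $x$ is $g_iq_i$, so $f_x$ lies in the orbit of $q_t$. The $i$th letter of $x$ is supported by $u'_{i-1}$, so $x\in X_0$.
\end{proof}

\subsection{Certificates for nominal DFAs}

Large dimension has a small certificate. The argument generalizes Zhou's for the equality symmetry.

\begin{lemma}\label{lem:dimension}
If $f$ is equivariant but not $k$-bounded, then there is a set of at most $2(k+1)$ words on which no member of $\mc C$ agrees with $f$.
\end{lemma}

\begin{proof}
Choose $x$ with $|\supp(f_x)|>k$, and let $a\in\supp(f_x)$. The set $\supp(x)\setminus\{a\}$ does not support $f_x$. So there are $g\in G$ fixing it pointwise and $z\in A^*$ with $f((gx)z)\ne f(xz)$. If an equivariant $L$ agrees with $f$ on these two words, then $gL_x\ne L_x$. Since $\supp(L_x)\subseteq\supp(x)$, it follows that $a\in\supp(L_x)$. Do this for $k+1$ atoms $a$.
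\end{proof}

We give two ways of certifying that residuals are different. The first separates $G$-orbits, at a cost that depends on the supports of the words.

\begin{lemma}\label{lem:separate}
Let $f$ be $k$-bounded, and let $x,y$ be words of dimension at most $\beta$, where $\beta\ge1$. Suppose that $f_x$ and $f_y$ lie in different orbits. Then there is a set $B$ of at most $2\beta^k\omega(2k)$ words such that $L_x$ and $L_y$ lie in different orbits for every $L\in\mc C$ that agrees with $f$ on $B$.
\end{lemma}

\begin{proof}
Choose a representative of each orbit on $\D^k$. Then choose a set $T$ of representatives of the orbits on $\D^k\times\D^k$ whose first components are among those already chosen. Let $D_x\supseteq\supp(x)$ and $D_y\supseteq\supp(y)$ be nonempty sets of at most $\beta$ atoms, and let $v,v'\in\D^k$ support $f_x,f_y$, respectively.

For $u\in D_x^k$, choose $g_u\in G$ with $g_u(u,v)\in T$. For $u'\in D_y^k$, choose $h_{u'}\in G$ with $h_{u'}(u',v')\in T$. The residual $g_uf_x$ depends only on $g_uv$, so it takes at most $\omega(2k)$ values. The same holds for $h_{u'}f_y$. Choose a word $z_{u,u'}$ on which $g_uf_x$ and $h_{u'}f_y$ differ, depending only on this pair of residuals. Let $B$ consist of all the words
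\[(g_ux)z_{u,u'}\quad\text{and}\quad(h_{u'}y)z_{u,u'}.\]
Each $u$ contributes at most $\omega(2k)$ words of the first kind, and each $u'$ at most $\omega(2k)$ of the second kind.

Suppose that $L\in\mc C$ and $L_y=gL_x$. We claim that $g_uL_x=h_{u'}L_y$ for some $u,u'$. If $\supp(L_x)$ is empty, any choice works. Otherwise, let $u\in D_x^k$ list $\supp(L_x)$, with repetitions if necessary. Then $u'=gu$ lists $\supp(L_y)$, so it belongs to $D_y^k$. The choice of $T$ gives $g_uu=h_{u'}gu$, and the claim follows because $u$ supports $L_x$. For this pair $u,u'$, the language $L$ takes the same value on the two displayed words, whereas $f$ does not.
\end{proof}

\begin{proposition}\label{prop:proper}
Let $X$ be a set of words of dimension at most $\beta$, where $\beta\ge1$. Suppose that $\{f_x\mid x\in X\}$ meets more than $n$ orbits whenever $f$ is $k$-bounded and $\nu(f)>n$. Then
\[\QC(\mc C,\mc C)\le22(k+1)\ell\rho^2\beta^kn^2.\]
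\end{proposition}

\begin{proof}
Let $\Phi(V)\le n$ be the largest size of a set $S\subseteq X$ such that, for every $L\in V$, the residuals $L_s$ with $s\in S$ lie in pairwise different orbits. Fix a largest $S$, and suppose that $f=f_V\notin\mc C$. As a majority of equivariant languages, $f$ is equivariant.

If $f$ is not $k$-bounded, Lemma~\ref{lem:dimension} gives $B$ with $V[B]=\emptyset$. Otherwise $\nu(f)>n$ by \eqref{eq:mn}, so some $x\in X$ has $f_x$ outside the orbits of all the $f_s$. Let $B$ be the union of the sets from Lemma~\ref{lem:separate} for the pairs $x,s$. Either $V[B]$ is empty, or $S\cup\{x\}$ shows that $\Phi$ has increased.

Thus $\Phi$ is a progress measure of cost $c=2(k+1)\beta^k\rho n$. Lemma~\ref{lem:count} gives $\log_c|\mc C|\le3n\ell\rho$. By Lemma~\ref{lem:progress}, at most $cn+9cn\ell\rho+1\le11cn\ell\rho$ queries are needed.
\end{proof}

The second way uses only two words for each pair of residuals, whatever their supports. It separates orbits of a stabilizer in $K$.

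\begin{lemma}\label{lem:generic}
Let $D\subseteq\Q$ be finite. To each language $F$ having a $K$-support one can assign a language $F^\circ$ so that:
\begin{enumerate}[(i)]
\item $F^\circ=F$ if $K_D$ fixes $F$;
\item $(\lambda F)^\circ=F^\circ$ for all $\lambda\in K_D$;
\item for all words $x,z$, there is a word $[x,z]$ such that $(L_x)^\circ(z)=L([x,z])$ for every equivariant language $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every word is supported by finitely many atoms, and so has a $K$-support. For each word $z$, fix a $K$-support $Z$. Given a finite $Y\subseteq\Q$, call $\kappa\in K_D$ \emph{low} for $(z,Y)$ if, within each of the open intervals into which $D$ cuts $\Q$, all points of $\kappa Z$ are strictly below all points of $Y$. Such a $\kappa$ exists because these intervals have no least element. Define
\[F^\circ(z)=F(\kappa z),\qquad\text{where $Y$ is a $K$-support of $F$ and $\kappa$ is low for $(z,Y)$.}\]

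We check that this is well defined. If $\kappa$ and $\kappa'$ are both low, then the map that is $\kappa'\kappa^{-1}$ on $\kappa Z$ and the identity on $D\cup Y$ preserves the order. It extends to an element of $K$ that fixes $F$ and sends $\kappa z$ to $\kappa'z$. Hence the value does not depend on $\kappa$. To compare two $K$-supports of $F$, take a $\kappa$ that is low for their union.

Property (i) holds because $\kappa\in K_D$. For (ii), note that $\lambda Y$ is a $K$-support of $\lambda F$, that $\lambda\kappa$ is low for $(z,\lambda Y)$, and that $(\lambda F)(\lambda\kappa z)=F(\kappa z)$. For (iii), let $Y$ be a $K$-support of $x$. It is a $K$-support of $L_x$ for every equivariant $L$, so we can take $[x,z]=x(\kappa z)$ with $\kappa$ low for $(z,Y)$.
\end{proof}

\begin{proposition}\label{prop:slack}
There is an integer $C$, independent of $n$, such that $(\mc C,\Nom(Cn,k))$ has a progress measure of height $Cn$ and cost $2(k+1)Cn$.
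\end{proposition}

\begin{proof}
The set $\D_0^k$ has finitely many $K$-orbits, so for some $e$ all its members have $K$-supports of size at most $e$. Apply Lemma~\ref{lem:generic} with $D=\{1,\dots,e\}$. Since $\D_0^k\times\Q^e$ has finitely many $K$-orbits, the number $C_0$ of $K_D$-orbits on $\D_0^k$ is finite. Put $C=C_0\,\omega(2k)$.

Let $L\in\mc C$ and $x\in X_0$. Then $\supp(L_x)\subseteq\D_0$, so some tuple in $\D_0^k$ supports $L_x$. An element of $K_D$ moves this tuple to one of $C_0$ fixed representatives. By Lemma~\ref{lem:orbits}, each representative supports at most $n\,\omega(2k)$ residuals of $L$. Lemma~\ref{lem:generic}(ii) therefore gives
\[|\{(L_x)^\circ\mid x\in X_0\}|\le Cn.\]
Let $\Phi(V)\le Cn$ be the largest size of a set $S\subseteq X_0$ such that, for every $L\in V$, the languages $(L_s)^\circ$ with $s\in S$ are pairwise distinct. Fix a largest $S$, and suppose that $f=f_V\notin\Nom(Cn,k)$. If $f$ is not $k$-bounded, use Lemma~\ref{lem:dimension}.

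Otherwise, $\nu(f)>Cn$. By Proposition~\ref{prop:access}, each orbit of residuals contains some $f_x$ with $x\in X_0$, and this residual is supported by a tuple $u\in\D_0^k$. Choose $\kappa\in K$ moving a $K$-support of $u$ into $D$. Then $\kappa x\in X_0$, and $K_D$ fixes $\kappa u$ and hence $f_{\kappa x}$. By Lemma~\ref{lem:generic}(i), $(f_{\kappa x})^\circ=f_{\kappa x}$. Different orbits give different languages, so $(f_x)^\circ$ takes more than $Cn$ values as $x$ ranges over $X_0$.

We can therefore choose $x\in X_0$ with $(f_x)^\circ\ne(f_s)^\circ$ for all $s\in S$. Let $z_s$ be a word on which these two languages differ, and put
\[B=\{[x,z_s],\ [s,z_s]\mid s\in S\}.\]
Then $|B|\le2Cn$. By Lemma~\ref{lem:generic}(iii), every $L\in V[B]$ has $(L_x)^\circ\ne(L_s)^\circ$ for all $s\in S$. Hence $V[B]=\emptyset$ or $\Phi(V[B])>\Phi(V)$.
\end{proof}

\subsection{Lower bounds for nominal DFAs}

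In this subsection $A\supseteq\D$, and all the languages we construct consist of words over $\D$.

\begin{proposition}\label{prop:quadratic}
For each fixed $C\ge1$, $\QC(\mc C,\Nom(Cn,k))=\Omega(n^2)$.
\end{proposition}

\begin{proof}
For an injection $\pi:[N]\to\Z_{2N}$, consider the binary language
\[\{0^i10^j10^{j'}10^{i'}\mid i,i'\in[N],\ j,j'\ge0,\ \pi(i)+j=\pi(i')+j'\text{ in }\Z_{2N}\}.\]
A DFA can count $i$, apply $\pi$, add $j$, subtract $j'$, apply $\pi^{-1}$ if it is defined, and count down $i'$. Including a sink, it needs at most $6N+3$ states. Encode $0$ by any two equal atoms and $1$ by any two distinct atoms. The resulting language $L_\pi$ has a nominal DFA of dimension at most $1$ with at most $(6N+3)(1+\omega(1))$ orbits. So we can choose $N=\Theta(n)$ with every $L_\pi\in\mc C$.

Apply Lemma~\ref{lem:adversary} with $E=[N]$ and $J=\Z_{2N}$. Let $x_{i,j}$ and $y_{i,j}$ encode $0^i10^j1$ and $0^j10^i$, using two fixed atoms. By Lemma~\ref{lem:orbits}, a hypothesis has at most $Cn\,\omega(k+2)$ residuals at the words $x_{i,j}$. For large $n$ this is at most $N^2=|E||J|/2$, so $N^2/4$ queries are needed.
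\end{proof}

For the next bound, the target stores a hidden selection of members of a long chain. The language that ignores the selection needs more orbits than any of these targets, so it is not available as a hypothesis.

\begin{proposition}\label{prop:sop}
Let $\prec$ be an invariant strict partial order on $\D^d$ with an infinite chain, and let $r\ge1$ satisfy $(r+2)d-1\le k$. There is $\varepsilon>0$ such that, for all large $n$, some equivariant $f$ with $\nu(f)>(1+\varepsilon)n$ differs from $\Omega(n^r)$ members of $\mc C$ on pairwise disjoint sets of words.
\end{proposition}

\begin{proof}
Let $N\ge r$ and $t=2(Nd+2)\omega(k)$. Define
\[T_u=\D^t\cup\D^tu\quad(u\in\D^{rd}),\qquad R=\bigcup_{u\in\D^{rd}}uT_u.\]
At a given length, a nonempty residual of $R$ is an equivariant function of the first $rd$ letters, or of all the letters if there are fewer. Hence $R$ is $k$-bounded and $\nu(R)\le1+(t+2rd+1)\omega(k)=O(N)$.

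Let $\Gamma$ be the nonempty set of words $b=b_1\cdots b_N$ with blocks $b_i\in\D^d$ and $b_1\prec\dots\prec b_N$. For $I\subseteq[N]$ of size $r$, let $b_I$ be the concatenation, in order, of the blocks indexed by $I$. Put $\Delta=\{aa\mid a\in\D\}$ and $\Delta'=\D^2\setminus\Delta$, and define
\[F=\Delta R\ \cup\ \Delta'\,\Gamma\,\D^t,\qquad L^I=\Delta R\ \cup\ \bigcup_{b\in\Gamma}\Delta'\,b\,T_{b_I}.\]
These languages are equivariant, and $F\subsetneq L^I$. The blocks of a chain are distinct, so $b$ and $b_I$ determine $I$. Thus the sets $L^I\setminus F$ are pairwise disjoint.

We now count residuals. If $x$ begins with a word of $\Delta$, or if $|x|\ge Nd+2$, then $(L^I)_x$ is a residual of $R$. This is because the empty language and all the $T_u$ are residuals of $R$. Consider the remaining words $x$, which have $Nd+2$ possible lengths. For a given length $|x|\ge2$, a nonempty residual is an equivariant function of three things: the completed blocks with indices in $I$, the last completed block, and the unfinished block. Together they contain at most $rd+d+(d-1)\le k$ atoms. For $|x|\le1$, at most one atom is involved. So each length contributes at most $\omega(k)$ orbits, $L^I$ is $k$-bounded, and
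\[\nu(L^I)\le n_0:=\nu(R)+t/2.\]

The residuals of $F$ include those of $R$, as well as the invariant languages $\D^1,\dots,\D^t$. None of the latter is a residual of $R$, since a residual of $R$ either contains at most one word or contains words of two different lengths. Hence $\nu(F)\ge\nu(R)+t=n_0+t/2$.

Since $n_0=O(N)$, for large $n$ we can choose $N=\Theta(n)$ with $n_0\le n$. Put $s=n-n_0$. If $L$ is a nonempty equivariant language whose words have bounded length, then $\nu(\D^sL)=\nu(L)+s$. Indeed, the additional residuals are the invariant languages $\D^jL$ for $1\le j\le s$, and they are distinguished by the lengths of their longest words. So the $\binom Nr$ languages $\D^sL^I$ belong to $\mc C$, while $f=\D^sF$ has $\nu(f)\ge n+t/2$. As $t=\Theta(n)$, this proves the proposition.
\end{proof}

\subsection{Learning bounds for nominal DFAs}

\begin{proof}[of Theorem~\ref{thm:main}]
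Proposition~\ref{prop:slack} gives a progress measure of height $O(n)$ and cost $c=\Theta(n)$. By Lemma~\ref{lem:count}, $\log_c|\mc C|=O(n)$, so Lemma~\ref{lem:progress} gives the bound $O(n^2)$. The lower bound is Proposition~\ref{prop:quadratic}.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:proper}]
(i) By Lemma~\ref{lem:cover}, we can take $\D_0$ to be finite. By Proposition~\ref{prop:access}, Proposition~\ref{prop:proper} applies with $X=X_0$ and $\beta=|\D_0|$, which does not depend on $n$.

(ii) For an equivariant $f$, let $O_j$ be the set of orbits of residuals reached by words of length at most $j$. By equivariance, if $O_j=O_{j+1}$, then $O_j$ contains all the orbits. So $\nu(f)>n$ implies $|O_n|>n$ (compare the short access words in \cite{zhou}). Apply Proposition~\ref{prop:proper} with $X=A^{\le n}$ and $\beta=pn$.

(iii) We use the standard consistency adversary (see \cite{hprw,cf}). The oracle answers according to the language $f$ of Proposition~\ref{prop:sop}. No hypothesis equals $f$, so a counterexample is always available. Each answer excludes at most one of the $\Omega(n^r)$ targets, and while one remains, all the answers are correct for it.
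\end{proof}

\begin{remark}
For the equality symmetry, the dependence on $k$ is explicit. In Lemma~\ref{lem:cover} we can take all tuples over a fixed set of $2(k+p)$ atoms and choose the $u'_i$ successively, since a consecutive pair never needs more atoms. Also $\omega(j)\le j^j$. For fixed $A$ and $k\ge2$, Proposition~\ref{prop:proper} then gives $k^{O(k)}n^2$ queries. One may assume $k\le pn$ \cite[Corollary 1]{zhou}, so this implies the bound $n^{O(k)}/k^k$ even when $k$ grows with $n$.
\end{remark}

\section{Conclusion}

Over every oligomorphic symmetry with least supports, nominal DFAs of fixed dimension can be learned with quadratically many queries and hypotheses of linear size. The strict order property decides whether the extra room in the hypotheses is needed. For advice DFAs, we have determined the query complexity up to a constant factor, apart from the small parameter ranges excluded in Theorem~\ref{thm:advice}.

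Several questions remain. For the total order symmetry and hypotheses with $n$ orbits, we have only placed the exponent between $k-1$ and $k+2$. We have not optimized the constant $C$, and we do not know how the exponent falls as the permitted number of orbits grows from $(1+\varepsilon)n$ to $Cn$. It would also be interesting to know whether Theorem~\ref{thm:main} holds without least supports.

\begin{thebibliography}{99}

\bibitem{angluin}
Angluin, D.: Learning regular sets from queries and counterexamples. Inf. Comput. \textbf{75}, 87--106 (1987)

\bibitem{bkl}
Boja\'nczyk, M., Klin, B., Lasota, S.: Automata theory in nominal sets. Log. Methods Comput. Sci. \textbf{10}(3) (2014)

\bibitem{cf}
Chase, H., Freitag, J.: Bounds in query learning. In: COLT. PMLR, vol.~125, pp. 1142--1160 (2020)

\bibitem{em}
Ehrenfeucht, A., Mostowski, A.: Models of axiomatic theories admitting automorphisms. Fund. Math. \textbf{43}, 50--68 (1956)

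\bibitem{fujinami}
Fujinami, H.: Efficient nominal automata computation with strong nominal sets. arXiv:2611.22327 (2026)

\bibitem{hegedus}
Heged\H{u}s, T.: Generalized teaching dimensions and the query complexity of learning. In: COLT. pp. 108--117 (1995)

\bibitem{hprw}
Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V., Wilkins, D.: How many queries are needed to learn? J. ACM \textbf{43}(5), 840--862 (1996)

\bibitem{hodges}
Hodges, W.: Model Theory. Cambridge University Press (1993)

\bibitem{kv}
Kearns, M., Vazirani, U.: An Introduction to Computational Learning Theory. MIT Press (1994)

\bibitem{kruckman}
Kruckman, A., Rubin, S., Sheridan, J., Zax, B.: A Myhill--Nerode theorem for automata with advice. EPTCS \textbf{96} (2012)

\bibitem{kruger}
Kruger, L., Garhewal, B., Vaandrager, F.: Lower bounds for active automata learning. In: ICGI. PMLR, vol.~217, pp. 157--180 (2023)

\bibitem{moerman}
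Moerman, J., Sammartino, M., Silva, A., Klin, B., Szynwelski, M.: Learning nominal automata. In: POPL. pp. 613--625 (2017)

\bibitem{nakamura}
Nakamura, A.: An efficient exact learning algorithm for ordered binary decision diagrams. In: ALT. LNCS, vol.~1316 (1997)

\bibitem{reyzin}
Reyzin, L., Srivastava, N.: Learning and verifying graphs using queries with a focus on edge counting. In: ALT (2007)

\bibitem{rs}
Rivest, R.L., Schapire, R.E.: Inference of finite automata using homing sequences. Inf. Comput. \textbf{103}, 299--347 (1993)

\bibitem{simon}
Simon, I.: Factorization forests of finite height. Theor. Comput. Sci. \textbf{72}, 65--94 (1990)

\bibitem{venhoek}
Venhoek, D., Moerman, J., Rot, J.: Fast computations on ordered nominal sets. In: ICTAC (2018)

\bibitem{zhou}
Zhou, K.: Query learning bounds for advice and nominal automata. arXiv:2409.10822 (2024)

\end{thebibliography}

\appendix

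\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lem:adversary}}\label{app:adversary}

\begin{proof}
The oracle maintains a partial labelling and a list of equations that it has declared false. It \emph{decides} an equation involving $u$ and $v$ as follows. If $u=v$, or if both are labelled, it evaluates the equation. Otherwise it declares the equation false and adds it to the list. It then labels, one at a time, the unlabelled elements that now occur in $N$ listed equations, respecting the list and injectivity on blocks.

An unlabelled element occurs in at most $N$ listed equations and has $N-1$ other elements in its block. So at most $2N-1$ labels are forbidden, and a label is always available. For the same reason, the partial labelling always extends to a labelling consistent with all decisions.

By (a), a membership query can be answered by deciding at most one equation. We show that the same is true of an equivalence query $H$, provided that fewer than $N|E|/4$ queries precede it. At that point the list has fewer than $N|E|/4$ equations, so fewer than $|E|/2$ elements are labelled. By (c), there are distinct $\alpha,\alpha'\in E\times J$ with unlabelled first components and $H_{x_\alpha}=H_{x_{\alpha'}}$. The oracle decides the equation for $x_{\alpha'}y_\alpha$. The result is false, whether the two first components are equal or different. The word $x_\alpha y_\alpha$ belongs to every $L_\pi$. Since $H$ takes the same value on these two words, one of them is a counterexample.

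Hence none of the first $\lceil N|E|/4\rceil$ queries succeeds, and all the answers are correct for some $L_\pi$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

\begin{proof}
By the proof of Lemma~\ref{lem:orbits}, an orbit of dimension at most $k$ is isomorphic to the quotient of an orbit of $\D^k$ by an invariant equivalence relation. This relation is a nonempty invariant subset of $\D^{2k}$, and it determines the quotient. Use the empty subset to denote an absent orbit. Since $\omega$ is nondecreasing, there are at most $2^{n\rho}$ state sets $Q$ up to isomorphism.

The set $Q\times A$ has at most $n\ell\rho$ orbits, and a transition function is determined by its values on orbit representatives. A representative is supported by a tuple in $\D^{k+p}$, which also supports its image. By Lemma~\ref{lem:orbits}, there are at most $n\rho$ choices for that image. There are at most $n$ initial states and $2^n$ accepting sets. Therefore
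\[|\mc C|\le2^{n\rho}\,(n\rho)^{n\ell\rho}\,n2^n\le(2n\rho)^{3n\ell\rho}.\]
\end{proof}

\end{document}
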